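# Generalization Properties of NAS with Frozen Weights: Skip Connection Search Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural architecture search (NAS) is usually analyzed as a preliminary step: the search picks a model, and training does the learning. We prove that the search can do all of the learning. Take a deep Swish network whose Gaussian weights are never updated, and allow one decision per layer, namely whether it has a skip connection. These bits suffice to approximate every ReLU network uniformly, up to a positive factor on the output. The width and depth are polynomial in the size of the target, its Lipschitz constant and the inverse accuracy, and one greedy pass finds the bits. Consequently, skip connection search alone competes with the best trained network at polynomial sample cost, and it attains minimax rates over Hölder classes up to logarithmic factors. It also inherits the computational power and the cryptographic hardness of training. The proof shows that one bit per factor can steer a product of random matrices so that it applies a prescribed linear map to a low-dimensional subspace.

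## 1 Introduction

Neural architecture search (Zoph and Le, 2017) optimizes the discrete design choices of a network. Zhu et al. (2022) asked whether its outcome generalizes as well as an ordinary network. In their search space, each layer chooses one of five activation functions and decides whether to carry a skip connection. They bound the minimum eigenvalue of the neural tangent kernel (NTK; Jacot et al., 2018), deduce a generalization bound for subsequent training by SGD, and propose a train-free search. In this account, the architecture selects a kernel and the weights learn.

This leaves open how much the search itself learns. It sees the data and ranges over exponentially many networks, which train-free methods evaluate at random weights. We therefore ask: *can activation and skip connection search, with no weight training at all, generalize as well as a trained network?*

One might expect not. A layer of width $m$ contains $m^2$ random numbers and offers only a constant number of choices. No weight, neuron or layer can be removed or rescaled. We show that the answer is nevertheless yes, with the network and initialization of Zhu et al., even when every activation is fixed to Swish. Our contributions are as follows.

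i) Any numerically stable arithmetic program can be compiled into the skip connections of a random network. The depth is nearly linear in the length of the program, and the compilation takes polynomial time (Theorem 1).

ii) One random network of polynomial size contains, among its skip patterns, an approximation of every ReLU network of a given size and Lipschitz constant (Theorem 2).

iii) Minimizing the training error over skip patterns competes with the best such network and attains nonparametric minimax rates up to logarithms. The same search can fit a number of arbitrary labels nearly equal to the depth (Theorem 3).

iv) Skip connection search efficiently learns everything that is efficiently learnable. Conversely, optimizing over the search space is cryptographically hard, although each candidate can be scored without training (Theorem 4).

**Technical challenges.** Each layer rotates the hidden state by a large random amount, so information cannot be kept in fixed neurons. We keep it in a moving frame and control only the Gram matrix of that frame. A layer perturbs this matrix by order $m^{-1/2}$, and choosing the better of two perturbations creates a drift of the same order. A second difficulty is that products of coordinates appear only as weak second-order terms, and amplifying them also amplifies earlier errors. We prove that the control leaves errors outside the frame unamplified, so that every step removes the errors of the preceding one in these directions.

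## 2 Related work

**Network architecture search (NAS):** Oymak et al. (2021) and Zhu et al. (2022) prove generalization bounds when the weights are trained. Train-free scores (Mellor et al., 2021; Xu et al., 2021) also select a network that is trained afterwards. Gaier and Ha (2019) showed experimentally that a searched topology can solve tasks with one shared weight. As Ramanujan et al. (2020) note, that search did not succeed with independent random weights.

**Expressivity of frozen random networks:** Strong lottery ticket theorems approximate a target by pruning a random network (Malach et al., 2020; Pensia et al., 2020), which means one decision per weight. Other results tune normalization parameters (Giannou et al., 2023), biases (Williams et al., 2025) or a prompt (Hsu and Lai, 2026). Closest in spirit are two results on compositions. Cuchiero et al. (2020) interpolate finite data sets using real-valued controls on a few random vector fields. Cai (2024) obtains universality by freely composing maps from a designed finite vocabulary. Here the layers are random, each is used exactly once in a fixed order, and there is one binary decision per layer. We know of no earlier universality theorem under these constraints.

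**Techniques from elsewhere:** Without control, the Gram matrix of a deep random network diffuses on the depth scale $m$ (Hanin and Nica, 2020; Li et al., 2022). Our greedy rule is a form of online vector balancing (Bansal and Spencer, 2020). Computing with registers, and obtaining identities and squares from a smooth activation at small amplitude, are familiar from networks with free weights (Kidger and Lyons, 2020). The hardness reduction follows the classical arguments of Blumer et al. (1987) and Kearns and Valiant (1994).

## 3 Problem Settings

The training set consists of $N$ independent samples from a distribution $\mathcal D$ on $X\times[-1,1]$, where $X\subseteq\mathbb R^d$ and $d\ge2$.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $Y^+$ is the pseudoinverse. The function $\mathrm{clip}$ projects onto $[-1,1]$. Constants $C,c>0$ may change between occurrences. Unless stated otherwise, they depend only on the activation.

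### 3.1 Neural Networks and Search Space

We study the network
$$
f_1(x)=\sigma(W_1x),\qquad f_l(x)=\sigma(W_lf_{l-1}(x))+\alpha_lf_{l-1}(x)\quad(2\le l\le L-1),
$$
$$
f(x;\alpha)=\langle W_L,f_{L-1}(x)\rangle .
$$
Here $W_1\in\mathbb R^{m\times d}$, $W_l\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries. They are drawn once and never changed. The search space consists of the skip patterns $\alpha\in\{0,1\}^{L-2}$. For Swish, it is a subset of the search space of Zhu et al. (2022).

Put $s=\sigma'(0)$. With skip bit $\alpha\in\{0,1\}$, the linearization of layer $l$ at zero is $\gamma_\alpha B_l^\alpha$, where
$$
\gamma_\alpha=\sqrt{s^2+\alpha},\qquad B_l^\alpha=(sW_l+\alpha I)/\gamma_\alpha .
$$

### 3.2 Algorithm (Search Strategy)

The search passes through the layers once. It alternates short runs of constant bits with the following routine. Appendix C gives the complete schedule.

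> **Algorithm 1: Steering**
>
> **Input:** a $K$-dimensional subspace $V\subset\mathbb R^m$, a linear map $F:V\to\mathbb R^{k'}$ with $k'\le K$, and the next $T$ layers, numbered $1,\dots,T$.
>
> 1. Compute a singular value decomposition $F=O[\Sigma\ \ 0]Y_0^\top$, where the columns of $Y_0$ are an orthonormal basis of $V$. Set $\Lambda=(I_K+\mathrm{diag}(\Sigma,0))^{-1/T}$ and $G=1$.
> 2. For $t=1,\dots,T$:
>    - If $G<1$, set $\alpha_t=1$. If $G>2/s$, set $\alpha_t=0$.
>    - Otherwise call the layer *free*, and choose $\alpha_t\in\{0,1\}$ to minimize $\big\langle Y_{t-1}^\top Y_{t-1}-I,\ (B_t^{\alpha}Y_{t-1})^\top B_t^{\alpha}Y_{t-1}\big\rangle$, taking $0$ in a tie.
>    - Set $Y_t=B_t^{\alpha_t}Y_{t-1}\Lambda$ and $G\leftarrow G\gamma_{\alpha_t}$.
>
> **Output:** the bits, and $Y'=(\text{first }k'\text{ columns of }Y_T)\,O^\top$.

## 4 Main result

We state the assumptions, then the results on approximation, generalization and computation. The proofs are in the appendices.

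### 4.1 Assumptions

**Assumption 1.** The input domain $X$ is a subset of the unit sphere $\mathbb S^{d-1}$.

**Assumption 2.** The activation is analytic near zero, and $\sigma(u)=su+qu^2+O(u^3)$ with $0<s<1$ and $q\ne0$.

**Remark:** Both assumptions are in force throughout. Swish has $s=1/2$ and $q=1/4$, and GELU also qualifies. Some condition on $\sigma$ is necessary, since Tanh and the centered Sigmoid produce only odd functions.

### 4.2 Universality of Skip Connection Search

**Definition 1.** A *program* with $k\ge d$ registers and $S$ steps is a sequence of polynomial maps $P_1,\dots,P_S:\mathbb R^k\to\mathbb R^k$ of degree at most two. It *computes $g:X\to\mathbb R$ to accuracy $\epsilon$, with precision $b$ and tolerance $\eta$*, if its coefficients are bounded by $e^b$ and the following holds. For every $x\in X$, every sequence with
$$
\|z_0-(x,0)\|\le\eta,\qquad \|z_j-P_j(z_{j-1})\|\le e^{-b}
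$$
satisfies $\|z_j\|\le e^b$ for all $j$, and $|(z_S)_1-g(x)|\le\epsilon$.

This is ordinary fixed-point computation with $O(b)$ bits. The property is preserved when $b$ increases or $\eta$ decreases.

**Theorem 1.** *Let a program with $k$ registers and $S$ steps compute $g$ to accuracy $\epsilon$, with precision $b$ and tolerance $\eta\ge m^{-1/4}$. Suppose that*
$$
m\ge(Ckb)^{16},\qquad Ckb\,(S+b)\sqrt m\le L\le e^b .
$$
*With probability at least $1-e^{-b}$ over the weights, the search returns $\alpha$ and $\lambda\in[1,e^{Cb}]$ such that*
$$
\sup_{x\in X}|\lambda f(x;\alpha)-g(x)|\le\epsilon+e^{-b}.
$$
*It runs in time polynomial in $m$ and $L$. If only $\eta\ge e^{-b}$, the same holds with $S+b^{d+1}$ in place of $S+b$, and with $C$ depending also on $d$.*

**Remark:** The running time counts real arithmetic operations, roots and singular value decompositions. Since $\lambda$ is positive, it plays no role in classification: the skip bits alone determine the classifier. For a fixed program and growing width, depth $O(\sqrt m\log^2m)$ suffices. Universality therefore occurs while $L/m\to0$.

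Let $\mathcal G$ be the class of ReLU networks $\mathbb R^d\to\mathbb R$ of width $k\ge d$ and depth $D$, with weights and biases bounded by $R\ge1$, and with Lipschitz constant at most $\mathrm{Lip}$.

**Theorem 2.** *Let $\epsilon,p\in(0,1/2)$. There is a polynomial $\Pi$ in $k$, $D$ and $\log(RL/(\epsilon p))$ such that the following holds whenever*
$$
m\ge\max\{\Pi,(8\,\mathrm{Lip}/\epsilon)^4\},\qquad L\ge\Pi\sqrt m .
$$
*With probability at least $1-p$, simultaneously for every $g\in\mathcal G$, one can compute from $g$ in polynomial time a pattern $\alpha$ and a number $\lambda>0$ with $\sup_X|\lambda f(\cdot\,;\alpha)-g|\le\epsilon$.*

*The term $(8\,\mathrm{Lip}/\epsilon)^4$ can be dropped if $X=\{\pm d^{-1/2}\}^d$. It can also be dropped for any $X$ if $d$ is treated as a constant.*

**Remark:** This is a strong lottery ticket theorem in which nothing is pruned and each layer carries one bit. On the hypercube it covers all Boolean circuits. In fixed dimension, the overhead is polylogarithmic in $1/\epsilon$.

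### 4.3 Connection to Generalization Error Bound

For labels in $\{\pm1\}$, write $\mathrm{err}(\alpha)=\mathbb P_{\mathcal D}(yf(x;\alpha)\le0)$.

**Theorem 3.**

*(i) Under the conditions of Theorem 2, let $\hat\alpha$ minimize the training error. With probability at least $1-2p$,*
$$
\mathrm{err}(\hat\alpha)\le\inf_{g\in\mathcal G}\mathbb P_{\mathcal D}\big(yg(x)\le\epsilon\big)+2\sqrt{\frac{L+\log(2/p)}N}.
$$

*(ii) Let $X=\mathbb S^{d-1}$, and let $g(x)=\mathbb E[y\mid x]$ have Hölder norm of order $\beta>0$ at most one. With suitable constants depending also on $d$ and $\beta$, take*
$$
m=\lceil C\log^{16}N\rceil,\qquad L=\big\lceil C'N^{\frac{d-1}{2\beta+d-1}}\log^9N\big\rceil .
$$
*Let $\hat f$ minimize the empirical squared loss among the functions $\mathrm{clip}(\lambda f(\cdot\,;\alpha))$ with $\lambda\in\{(1+1/N)^j:0\le j\le N^2\}$. For large $N$, with probability at least $1-2/N$,*
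$$
\mathbb E_x\big(\hat f(x)-g(x)\big)^2\le C''N^{-\frac{2\beta}{2\beta+d-1}}\log^9N .
$$

*(iii) Fix $N\ge2$ unit vectors with $\langle x_i,x_j\rangle\le C_{\max}<1$ for $i\ne j$, and any labels in $\{\pm1\}$. There are $m$ and $L$, depending only on $d,N,C_{\max}$, with $m$ and $L/N$ polynomial in $d$, $\log N$ and $1/(1-C_{\max})$, such that with probability at least $1-1/N$ some skip pattern fits every label.*

**Remark:** The comparator in (i) is the best network in $\mathcal G$, however it might be trained. The rate in (ii) is minimax optimal up to the logarithm (Stone, 1982), so no method that trains weights improves its exponent. Part (iii), applied to random labels, shows that the dependence on $L$ in the uniform deviation bound behind (i) is nearly tight. In particular, a train-free search can overfit its validation set completely. Searching over five activations as well replaces $2^L$ candidates by at most $10^L$, and changes only constants in these bounds.

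### 4.4 Computational Complexity of the Search

**Theorem 4.** *Let $\sigma$ be Swish and $X=\{\pm d^{-1/2}\}^d$.*

*(i) Every class that is PAC learnable in polynomial time is also learnable in polynomial time, in the model of Theorem 1, by a learner that receives a random network of polynomial size and outputs only a skip pattern.*

*(ii) Suppose that one-way functions exist. Consider Gaussian weights together with a training set that some skip pattern fits perfectly. No polynomial-time algorithm finds, with probability $2/3$ on such instances, a pattern with training error at most $0.49$.*

**Remark:** Part (i) includes parities, which no fixed kernel can approximate with polynomial norm (Kamath et al., 2020). Thus the search can learn beyond the reach of an NTK bound. Part (ii) shows that an exact train-free score does not make NAS tractable.

### 4.5 Proof sketch

The hidden state stores the registers $z$ as $aYz$, where $a$ is small and $Y$ has nearly orthonormal columns. Skip layers increase $a$ and plain layers decrease it. To execute one step, we raise $a$ to a small value $\delta$ and lower it again. Up to an error of order $\delta^2$, the state is then a known injective linear image of $(z,\delta zz^\top)$. Every quadratic function of $z$ without constant term is linear in this pair. Algorithm 1 amplifies the desired linear function relative to everything else, which restores the stored form with the new registers. Separate lemmas load the input and choose the sign of the output.

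## 5 Conclusion

In a standard NAS search space, the skip connections of an untrained network can express any stable arithmetic computation. Searching over them matches training up to polynomial factors, and up to logarithmic factors over Hölder classes. A theory of deep search spaces must therefore treat the search as a learning algorithm in its own right.

The result has limitations. The depths are far beyond those of current search spaces, and the exponent $16$ is not optimized. The construction uses small activations and a rescaled output. The efficient algorithm compiles a given target, and we do not claim that existing heuristics find such patterns. Whether ReLU alone suffices remains open.

## Appendix introduction

Appendix A fixes notation and collects basic estimates. Appendix B analyzes Algorithm 1. Appendix C proves Theorem 1, and Appendix D proves Theorems 2–4.

## A Background

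### A.1 Symbols and Notation

In Appendices A–C, we triple $k$ to have spare registers and set
$$
\delta=e^{-C_0b},\qquad \ell=C_1kb,\qquad \theta=C\sqrt{\ell/m}.
$$
We first choose $C_0$ large, and then $C_1$ large relative to $C_0$. The constant in Theorem 1 is chosen last, so that $m\ge\ell^{16}$ and $b$ is large. Generic constants $C,c$ in these appendices do not depend on $C_0$ or $C_1$.

We write $u\lesssim v$ for $u\le e^{Cb}v$. Since $\sqrt m\le L\le e^b$, we have $k,\ell,m,L\lesssim1$. By the choice of $C_0$, the relation $u\lesssim\delta^j$ implies $u\le\delta^{j-1/2}$. A *frame* is a matrix $Y$ with $\|Y^\top Y-I\|\le1/2$.

An estimate holds *with high probability* (w.h.p.) if, conditionally on the earlier layers, it fails with probability at most $e^{Cb-\ell}$. We use at most $e^{CC_0kb}$ such estimates. They therefore hold together, except with probability at most $e^{-b}/2$.

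Within a block of layers we number from $1$, and write $B_t=B_t^{\alpha_t}$ and $M_{j,t}=B_t\cdots B_{j+1}$. We normalize the state as $f_t=a_th_t$, where the *amplitude* obeys $a_t=\gamma_{\alpha_t}a_{t-1}$. With $\rho(u)=\sigma(u)-su$,
$$
h_t=M_{0,t}h_0+\sum_{j\le t}M_{j,t}r_j,\qquad r_j=a_j^{-1}\rho(a_{j-1}W_jh_{j-1}).\tag{1}
$$

### A.2 Relevant Lemmas

**Lemma 1.** *Let $W$ be a fresh layer with rows $w_1,\dots,w_m$, and put $\omega=s/\gamma_1<1$.*

*(a) Let $A$ be symmetric with $\|A\|_F\le2$, and let $\xi^\alpha=\sqrt m\,\mathrm{tr}\big(A((B^\alpha)^\top B^\alpha-I)\big)$. Then $\mathbb E\xi^\alpha=0$, and $\mathbb Ee^{\nu\xi^\alpha}\le e^{C\nu^2}$ for $|\nu|\le c\sqrt m$. Moreover, $\mathbb E\min(\xi^0,\xi^1)\le-c\|A\|_F$.*

*(b) For fixed $v,v'$, w.h.p. $\|W\|\le3$, $\|Wv\|_\infty\le\theta\|v\|$, and for all bits $\alpha,\alpha'$,*
$$
\big|\langle B^\alpha v,B^{\alpha'}v'\rangle-\omega^{|\alpha-\alpha'|}\langle v,v'\rangle\big|\le\theta\|v\|\|v'\|.
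$$
*With $\alpha=\alpha'=0$, this also holds for the input layer.*

*(c) Fix a linear space of polynomials of degree at most two, of dimension $K\le2k^2$. Then w.h.p. all its elements $\pi$ satisfy*
$$
\sum_i\pi(w_i)^2\ge(1-CK\ell^2/\sqrt m)\,m\,\mathbb E\pi(w_1)^2 .
$$

*Proof.* (a) Let $\lambda_j$ be the eigenvalues of $A$. Then $\xi^0=m^{-1/2}\sum_{i,j}\lambda_j(g_{ij}^2-1)$ with independent standard Gaussians $g_{ij}$. Also
$$
\xi^1=\big(s^2\xi^0+2s\sqrt m\,\mathrm{tr}(AW)\big)/\gamma_1^2,\qquad \sqrt m\,\mathrm{tr}(AW)\sim\mathcal N(0,\|A\|_F^2).
$$
The first two claims follow from the chi-square and Gaussian moment generating functions and Cauchy–Schwarz.

For the last claim, $\mathbb E\min(\xi^0,\xi^1)=-\frac12\mathbb E|\xi^0-\xi^1|$. Under $W\mapsto-W$, the variable $\xi^0$ is even and $\mathrm{tr}(AW)$ is odd. Hence
$$
\mathbb E|\xi^0-\xi^1|\ge2s\gamma_1^{-2}\,\mathbb E|\sqrt m\,\mathrm{tr}(AW)|\ge c\|A\|_F .
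$$

(b) The bound $\|W\|\le3$ fails with probability at most $2e^{-m/2}$ (Vershynin, 2012). To control $\langle Wv,Wv'\rangle$, apply (a) to the symmetric part of $vv'^\top/(\|v\|\|v'\|)$ with $\nu=\pm\sqrt\ell$. The remaining random terms, and the coordinates of $Wv$, are controlled by Gaussian tail bounds.

(c) Take a basis $\pi_1,\dots,\pi_K$ that is orthonormal for the law of $w_1$. We use Gaussian hypercontractivity: $\|Z\|_{L^r}\le(r-1)^{n/2}\|Z\|_{L^2}$ for polynomials of degree $n$ and $r\ge2$ (Janson, 1997). It shows that each
$$
Z=\frac1m\sum_i\pi_j(w_i)\pi_{j'}(w_i)-\mathbf 1\{j=j'\}
$$
has $\|Z\|_{L^2}\le9/\sqrt m$. Since $Z$ has degree four, taking $r=\ell$ gives $|Z|\le C\ell^2/\sqrt m$ w.h.p. The operator norm of the matrix of these errors is at most $K$ times larger. ∎

Consider a block of at most $\ell$ layers whose bits are fixed in advance. Applying Lemma 1(b) repeatedly to the images of the coordinate vectors, and to the images of the columns of a frame $Y$, gives w.h.p.
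$$
\|M_{j,t}\|\le2\sqrt m,\qquad\text{and the singular values of }M_{0,t}Y\text{ lie in }[1/2,2].\tag{2}
$$
Indeed, $(1+\theta)^\ell\le2$, and the Gram matrix of the frame moves by at most $Ck\ell\theta\le1/4$.

**Lemma 2.** *Suppose that on a block $\|W_t\|\le3$, $\|M_{j,t}\|\le\mu$, $a_t\le\bar a$ and $\|h_0\|\le H$, where $\mu,H\ge1$. If $\Delta=CL\bar a\mu^3H^2\le1$, then $\|h_t-M_{0,t}h_0\|\le\Delta$ throughout the block.*

*Proof.* Assume the claim for all earlier times. Then $\|h_{j-1}\|\le2\mu H$ for $j\le t$. The preactivations are at most $6\bar a\mu H$, so they lie in the interval where $|\rho(u)|\le Cu^2$. Thus $\|r_j\|\le C\bar a\mu^2H^2$, and (1) gives the claim at time $t$. ∎

## B Steering products of random matrices

**Lemma 3.** *Run Algorithm 1 with $K\le2k^2$, $\Gamma:=1+\|F\|\le\delta^{-5}$ and $\ell\sqrt m\le T\le4\ell\sqrt m$. Then $G\in[s,4/s]$ throughout. W.h.p., $Y'$ is a frame and*

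*(a) $\|M_{0,T}v-Y'Fv\|\le2\|v\|$ for all $v\in V$.*

*For each vector $v\in\mathbb R^m$ determined by the layers up to $j$, w.h.p.*

*(b) $\|M_{j,t}v\|\le\ell^3\Gamma\|v\|$ for $j\le t\le T$, and $\mathrm{dist}(M_{j,T}v,\mathrm{range}\,Y')\le\ell^3\|v\|$.*

*Consequently, w.h.p. (b) holds for all $v$ at once, with $\sqrt m\,\ell^3$ in place of $\ell^3$.*

*Proof.* **Free layers.** We have $\gamma_0=s<1<\gamma_1<2$. A free layer leaves $G$ in $[s,4/s]$, and a forced layer moves it toward $[1,2/s]$ without jumping over that interval. So there is a constant $n_0$ such that any $n$ consecutive layers include at least $n/n_0-1$ free ones.

**Every $Y_t$ is a frame.** Define
$$
E_t=\sqrt m\,(Y_t^\top Y_t-I),\qquad \Xi_t=\sqrt m\,Y_{t-1}^\top(B_t^\top B_t-I)Y_{t-1}.
$$
Then $E_0=0$ and $E_t=\Lambda(E_{t-1}+\Xi_t)\Lambda+\sqrt m(\Lambda^2-I)$. Since $\|\Lambda\|\le1$,
$$
\|E_t\|_F\le\|E_{t-1}+\Xi_t\|_F+\frac{2\sqrt{mK}\log\Gamma}{T}\le\|E_{t-1}+\Xi_t\|_F+\frac{15C_0}{C_1}.\tag{3}
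$$
Let $\tau$ be the first time that $\|E_t\|_F>\sqrt m/2$, and consider $t\le\min(\tau,T)$. Then $Y_{t-1}$ is a frame, and Lemma 1(b) gives $\|\Xi_t\|_F\le CK\sqrt\ell$ w.h.p.

Put $\xi_t=\langle E_{t-1},\Xi_t\rangle/\|E_{t-1}\|_F$, with $\xi_t=0$ if $E_{t-1}=0$ or $t>\tau$. In the remaining case, $\xi_t$ is the variable $\xi^{\alpha_t}$ of Lemma 1(a) for
$$
A=Y_{t-1}E_{t-1}Y_{t-1}^\top/\|E_{t-1}\|_F,\qquad \|A\|_F\in[1/2,3/2].
$$
Its conditional mean $\bar\xi_t$, given the earlier layers, is zero at a forced layer. At a free layer $\xi_t=\min(\xi^0,\xi^1)$, so $\bar\xi_t\le-c_0$ for a constant $c_0>0$.

In both cases $|\xi_t|\le|\xi^0|+|\xi^1|$. Hence the conditional expectation of $e^{\nu(\xi_t-\bar\xi_t)}$ is at most $e^{C\nu^2}$ for $0\le\nu\le1/2$. Let $c_1=c_0/(4n_0)$, and fix $\nu>0$ with $C\nu\le c_1$. By the exponential Markov inequality, w.h.p. every interval of $n$ layers satisfies
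$$
\sum(\xi_i-\bar\xi_i)\le c_1n+\ell/\nu .\tag{4}
$$

Take $R_0=CK^2\ell$ so large that $\|\Xi_t\|_F^2/(2R_0)\le c_1$. We also have $15C_0/C_1\le c_1$. Whenever $\|E_{t-1}\|_F\ge R_0$, inequality (3) and the concavity of the square root give
$$
\|E_t\|_F\le\|E_{t-1}\|_F+\xi_t+2c_1 .
$$
Over $n$ consecutive steps of this kind, (4) bounds the total increase by
$$
(-4c_1n+c_0)+(c_1n+\ell/\nu)+2c_1n\le C\ell .
$$
A step that starts below $R_0$ ends below $R_0+CK\sqrt\ell+c_1$. Considering the last time below $R_0$, we obtain
$$
\|E_t\|_F\le CK^2\ell\le\ell^5<\sqrt m/2 .
$$
Thus $\tau>T$. All the $Y_t$ are frames, and so is $Y'$.

**Proof of (a).** The recursion gives $M_{0,T}Y_0=Y_T\Lambda^{-T}$. For $v\in V$, it follows that $M_{0,T}v=Y_TY_0^\top v+Y'Fv$, and $\|Y_T\|\le2$.

**Proof of (b).** Decompose $M_{j,t}v=Y_tu_t+v_t$ with $v_t\perp\mathrm{range}\,Y_t$. Then
$$
u_t=\Lambda^{-1}u_{t-1}+Y_t^+B_tv_{t-1},\qquad \|v_t\|\le\|B_tv_{t-1}\| .
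$$
Given the earlier layers, the bit $\alpha_t$ depends only on $W_tY_{t-1}$. This matrix is independent of $W_tv_{t-1}$, because $v_{t-1}$ is orthogonal to the columns of $Y_{t-1}$. So the choice of the bit does not bias
$$
\zeta_t=\sqrt m\,\big(\|B_tv_{t-1}\|^2/\|v_{t-1}\|^2-1\big),
$$
which we set to zero if $v_{t-1}=0$. Conditionally on the earlier layers and on $\alpha_t$, it obeys the moment generating function bound of Lemma 1(a).

Taking $\nu=\sqrt{\ell/T}$ shows that w.h.p. all partial sums of the $\zeta_t$ are at most $C\sqrt{T\ell}\le\sqrt m$. Since $1+u\le e^u$, we get $\|v_t\|^2\le e\|v\|^2$.

By Lemma 1(b) and the same orthogonality,
$$
\|Y_t^+B_tv_{t-1}\|=\big\|(Y_t^\top Y_t)^{-1}\Lambda(B_tY_{t-1})^\top B_tv_{t-1}\big\|\le C\sqrt K\,\theta\|v\| .
$$
The sum of these increments and $\|u_j\|$ is at most $C(1+T\sqrt K\theta)\|v\|\le Ck\ell^{3/2}\|v\|$. The powers of $\Lambda^{-1}$ that occur have norm at most $\Gamma$, and they act as the identity on the last $K-k'$ coordinates. Therefore $\|u_t\|\le Ck\ell^{3/2}\Gamma\|v\|$, and the last $K-k'$ coordinates obey the same bound without $\Gamma$. This proves (b).

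The final assertion follows by applying (b) to the $m$ coordinate vectors. ∎

## C Universality of skip connection search

We say that layer $l$ *stores* a function $z:X\to\mathbb R^{k'}$ if
$$
f_l(x)=a\big(Yz(x)+e(x)\big)\quad\text{for all }x\in X,
$$
where $Y$ is a frame, $a\in[\delta^{11},\delta^9]$ and $\|e(x)\|\le\delta^2$. The search keeps track of $a$ and $Y$. Below, $T$ is any integer in $[\ell\sqrt m,4\ell\sqrt m]$.

### C.1 Relevant Lemmas

The first lemma executes one step of a program.

**Lemma 4.** *Suppose that a layer stores $z$, with $\sup_X\|z\|\lesssim1$. Let $P$ be a polynomial map of degree at most two, with no constant term, with coefficients $\lesssim1$, and with at most $k$ inputs and outputs. W.h.p., after at most $\ell$ layers with prescribed bits and $T$ layers of steering, the network stores a function $z'$ with $\sup_X\|z'-P(z)\|\le\sqrt\delta$.*

*Proof.* Start from $a_0=a$ and $h_0=Yz+e$. Use skip layers until the first time $t_1$ with $a_{t_1}\ge\delta$. Then use plain layers until the first time $t_2$ with $a_{t_2}\le\delta^{13}$. We have $t_2\le CC_0b\le\ell$ and $a_t\le2\delta$, and (2) applies.

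**Second-order expansion.** Put $U_t=M_{0,t}Y$ and $q_t=qa_{t-1}^2/(a_t\delta)$, so that $|q_t|\le C$. Define linear maps from symmetric matrices to $\mathbb R^m$ by $Q_0=0$ and
$$
Q_t(Z)=B_tQ_{t-1}(Z)+q_t\,\mathrm{diag}\big(W_tU_{t-1}ZU_{t-1}^\top W_t^\top\big).
$$
Let $J_t(u,Z)=U_tu+Q_t(Z)$ and $J=J_{t_2}$. By (2), $\|Q_t\|\lesssim1$ and $\|J_t\|\lesssim1$.

Lemma 2 gives $\|h_t-U_tz\|\lesssim\delta$. Since $\rho(u)=qu^2+O(u^3)$, it follows that
$$
\big\|r_t-\delta q_t\,(W_tU_{t-1}z)^{\circ2}\big\|\lesssim\delta^2,
$$
where the square is entrywise. Substituting in (1), we obtain for all $x\in X$
$$
h_{t_2}=J(z,\delta zz^\top)+w,\qquad\|w\|\lesssim\delta^2.\tag{5}
$$

**The map $J$ is injective.** For $t>t_1$, we have $B_t=W_t$. The $i$-th coordinate of $J_t(u,Z)$ is therefore the value at the $i$-th row of $W_t$ of the polynomial
$$
\pi(v)=\langle v,J_{t-1}(u,Z)\rangle+q_t\,v^\top U_{t-1}ZU_{t-1}^\top v .
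$$
These polynomials form a space of dimension at most $2k^2$, determined by the earlier layers. The linear and quadratic parts are orthogonal under the Gaussian law, so
$$
m\,\mathbb E\pi^2\ge\|J_{t-1}(u,Z)\|^2+\frac{2q_t^2}{m}\|U_{t-1}ZU_{t-1}^\top\|_F^2 .
$$
Apply Lemma 1(c) at each of these layers, keeping the second term only at $t=t_1+1$, where $|q_t|\ge|q|$. Using (2) and $(1-CK\ell^2/\sqrt m)^\ell\ge1/2$, we get
$$
\|J(u,Z)\|^2\ge\tfrac12\|J_{t_1}(u,Z)\|^2+c\|Z\|_F^2/m .
$$
Hence $\|Z\|_F\lesssim\|J(u,Z)\|$, and
$$
\|u\|\le2\|J_{t_1}(u,Z)\|+2\|Q_{t_1}(Z)\|\lesssim\|J(u,Z)\| .
$$
So $J$ is injective, and its inverse on its range has norm $\lesssim1$.

**Extracting $P(z)$.** Write $P(z)=P^{(1)}z+P^{(2)}(zz^\top)$ with linear maps $P^{(1)},P^{(2)}$. On $V=\mathrm{range}\,J$, define
$$
F\big(J(u,Z)\big)=\delta^{-4}\big(\delta P^{(1)}u+P^{(2)}Z\big).
$$
If $\dim V$ is smaller than the output dimension, enlarge $V$ and extend $F$ by zero on the new orthogonal directions. Then $\Gamma\lesssim\delta^{-4}$ and $F(J(z,\delta zz^\top))=\delta^{-3}P(z)$.

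Run Algorithm 1 on the next $T$ layers, and let $M$ be the resulting product. Lemma 3(a) gives
$$
\big\|MJ(z,\delta zz^\top)-\delta^{-3}Y'P(z)\big\|\lesssim1 .
$$
The uniform version of Lemma 3(b) gives $Mw=Y'w'+w''$, with $\|w'\|\lesssim\delta^{-2}$ and $\|w''\|\lesssim\delta^2$.

During steering, Lemma 2 applies with $\bar a\le C\delta^{13}$, $\mu\lesssim\delta^{-4}$ and $H\lesssim1$. The nonlinearity thus changes the normalized state by $\lesssim\delta$. By (5), the final normalized state is
$$
\delta^{-3}(Y'z'+e'),\qquad z'=P(z)+\delta^3w',\qquad\|e'\|\lesssim\delta^3 .
$$
Hence $\|z'-P(z)\|\le\sqrt\delta$ and $\|e'\|\le\delta^2$. After absorbing $\delta^{-3}$, the amplitude lies in $[c\delta^{10},C\delta^{10}]\subset[\delta^{11},\delta^9]$. ∎

The first layers act at amplitude one and distort the input slightly. The next lemma controls this distortion.

**Lemma 5.** *W.h.p., after at most $\ell+T$ initial layers, the network stores the restriction to $X$ of a map $\psi$ with the following properties. It is holomorphic on the ball of radius $10$ in $\mathbb C^d$, it is real on real inputs, $\psi(0)=0$, and $\|\psi(x)-x\|\le m^{-1/4}/2$ on that ball.*

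*Proof.* Start with $h_0=x$, and use plain layers, so that $a_t=s^t$. Stop at the first time $t_0\le CC_0b$ with $s^{t_0}\le\delta^{13}$. As in (2), the matrices $U_t=W_t\cdots W_1$ have singular values in $[1/2,2]$. Extend $\sigma$ holomorphically to a disc around zero.

Fix a complex $x$ with $\|x\|\le10$, and put $e_t=h_t-U_tx$, so that $e_t=W_te_{t-1}+r_t$. Apply Lemma 1(b) to the real and imaginary parts of $h_{t-1}$ and $e_{t-1}$. Since $\|r_t\|\le Cs^t\|W_th_{t-1}\|_\infty\|W_th_{t-1}\|$, we get
$$
\|e_t\|\le(1+\theta)\|e_{t-1}\|+Cs^t\theta\|h_{t-1}\|^2 .
$$
By induction, $\|e_t\|\le C\theta$, $\|h_t\|\le21$, and all preactivations are $O(\theta)$.

We apply this to a net of the ball with mesh $m^{-2}4^{-t_0}$, which has at most $e^{CC_0db}$ points. Where the preactivations are $O(\theta)$, each normalized layer is $4$-Lipschitz. By induction, every input in the ball has $h_t$ within $m^{-2}$ of its value at the nearest net point, and its preactivations remain $O(\theta)$. In particular, $h_{t_0}$ is holomorphic on the ball.

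Run Algorithm 1 with $V=\mathrm{range}\,U_{t_0}$ and $F=\delta^{-3}U_{t_0}^+$, so that $\Gamma\le3\delta^{-3}$. With $M$ the resulting product, define
$$
\psi(x)=\delta^3(Y')^+Mh_{t_0}(x).
$$
At a net point, apply Lemma 3(a) to $U_{t_0}x$ and Lemma 3(b) to $e_{t_0}$, treating real and imaginary parts separately. This gives $\|\psi(x)-x\|\le C\delta^3+C\ell^3\theta$. Moving off the net adds at most $C\sqrt m\,\ell^3m^{-2}$. The total is at most $C\ell^{7/2}m^{-1/2}\le m^{-1/4}/2$.

For $x\in X$, the component of $Mh_{t_0}(x)$ orthogonal to $\mathrm{range}\,Y'$ has norm $\lesssim1$ by Lemma 3(b). So does the nonlinear error during steering, by Lemma 2. Absorbing $\delta^{-3}$ into the amplitude, as in Lemma 4, shows that $\psi$ is stored. ∎

The last lemma reads out a register with the correct sign.

**Lemma 6.** *Let $n=\lceil Cb\rceil$, and suppose that layer $L-1-n$ stores a scalar $z$ with $\sup_X|z|\lesssim1$. Apart from w.h.p. estimates and an event of probability $e^{-b}/2$, one of $n$ explicit choices of the remaining bits gives $\sup_X|\lambda f-z|\le\delta$, with $1\le\lambda\le\delta^{-12}$.*

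*Proof.* For $j=1,\dots,n$, consider $j$ plain layers followed by $n-j$ skip layers. Let $v_j$ be the image of the one-column frame $Y$ under the corresponding normalized product. By Lemma 1(b),
$$
\big|\langle v_i,v_j\rangle-\|Y\|^2\omega^{|i-j|}\big|\le Cn\theta .
$$
The matrix $(\omega^{|i-j|})$ has spectrum in $[\frac{1-\omega}{1+\omega},\frac{1+\omega}{1-\omega}]$, and $n^2\theta$ is small. So, conditionally on the hidden layers, $\zeta=(\sqrt m\langle W_L,v_j\rangle)_j$ is a centered Gaussian vector whose covariance has spectrum in $[c,C]$.

Write $\zeta=\sqrt c\,\zeta'+\zeta''$ in law, with $\zeta'$ standard Gaussian and independent of $\zeta''$. With probability at least $1-e^{-n}$, we have $\|\zeta''\|^2\le Cn$. Then half the coordinates of $\zeta''$ are at least $-\sqrt{2C}$. Given $\zeta''$, each corresponding $\zeta_j$ exceeds one independently, with probability bounded below. Thus some $\zeta_j\ge1$, except with probability $2e^{-cn}\le e^{-b}/2$.

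Choose this $j$, let $a'$ be the final amplitude, and set $\lambda=1/(a'\langle W_L,v_j\rangle)$. By (2) and Lemma 2, the final normalized state is within $\lesssim\delta^2$ of $v_jz$. Since $\|W_L\|\le3$ w.h.p., we obtain $|\lambda f-z|\lesssim\delta^2$. The bounds on $\lambda$ follow from $s^n\delta^{11}\le a'\le2^n\delta^9$. ∎

### C.2 Proof of Theorem 1

*Proof.* Use Lemma 5 to store $\psi(x)$. By Lemma 4, we can then execute quadratic steps without constant terms, each with error at most $\sqrt\delta$, as long as the registers remain $\lesssim1$. With $T=\lceil\ell\sqrt m\rceil$, each step takes at most $2\ell\sqrt m$ layers.

**A constant register.** Apply $z\mapsto(z,0,\|z\|^2)$, and call the last register $\kappa$. Then $|\kappa-1|\le1/2$. Repeat the update $\kappa\leftarrow2\kappa-\kappa^2$, which squares $1-\kappa$, while copying the other registers. After $O(b)$ steps, $|\kappa-1|\le2\sqrt\delta$. The same update, included in each later step, preserves this bound. The other registers are now within $m^{-1/4}\le\eta$ of $(x,0)$.

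**The program.** Execute each $P_j$, with its constant term multiplied by $\kappa$. The total error of a step is at most $\sqrt\delta\,(1+2\sqrt k\,e^b)\le e^{-b}$. By Definition 1, the program's registers stay bounded by $e^b$, so Lemma 4 remains applicable. At the end, the first register is within $\epsilon$ of $g(x)$. One more step discards the others.

**Padding and readout.** We have used $O(\ell\sqrt m(S+b))$ layers. Reserve the last $n$ hidden layers for Lemma 6. Execute identity steps as long as more than $4\ell\sqrt m$ unreserved layers remain. Between $2\ell\sqrt m$ and $4\ell\sqrt m$ are then left, and one more identity step, with a suitable $T$, uses exactly these. After Lemma 6, the total error is at most $\epsilon+L\sqrt\delta+\delta\le\epsilon+e^{-b}$.

The failure probability is at most $e^{-b}$ by Appendix A.1 and Lemma 6. The search computes only the amplitudes, the matrices $U_t,Q_t,Y_t$ and the vectors $v_j$, so it takes polynomial time.

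**Tolerance $e^{-b}$.** Constants may now depend on $d$. We invert $\psi$ immediately after loading.

Cauchy's estimate shows that $\psi-\mathrm{id}$ is $\frac12$-Lipschitz on the complex ball of radius $9$. For $\|y\|<8$, the map $x\mapsto y-(\psi(x)-x)$ is therefore a contraction of that ball. Its fixed point $\varphi(y)$ is holomorphic in $y$. It satisfies $\|\varphi\|\le9$, $\varphi(0)=0$, and $\varphi(\psi(x))=x$ on $X$.

By Cauchy's estimate again, the degree-$j$ homogeneous part of $\varphi$ has norm at most $9(\|y\|/8)^j$ and coefficients at most $C^j$. Hence the Taylor polynomial of degree $O(b)$ approximates $\varphi$ within $e^{-b}/2$ on $\|y\|\le2$.

This polynomial has real coefficients, no constant term and $O(b^d)$ monomials. Compute each monomial in a work register, and add its multiples to $d$ accumulators. This takes $O(b^{d+1})$ steps and $2d+1$ registers, with values $\lesssim1$ and total rounding error $\lesssim\sqrt\delta$. The coefficients depend only on layers already used, so Lemma 4 applies. They can be computed in polynomial time by power series arithmetic.

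We then continue as above, and the program starts within $e^{-b}$ of $(x,0)$. ∎

## D Approximation, generalization and complexity

### D.1 Proof of Theorem 2

*Proof.* Put $A=(4kR)^{D+1}$, $\epsilon'=\epsilon/A^3$ and $b_0=CD\log(kR/\epsilon)$. On the ball of radius two, the preactivations of the target are at most $A/2$. An entrywise error in a hidden layer is amplified by at most $A$.

**A program for the target.** An affine layer is one step. For $|u|\le A$, we compute $\mathrm{ReLU}(u)$ by the classical Newton–Schulz iteration
$$
t_0=u/A,\qquad t_{i+1}=t_i(3-t_i^2)/2,
$$
which takes two steps per iteration. This map is odd and preserves $[0,1]$. On $[0,1/2]$, it multiplies $t$ by at least $11/8$. On $[1/2,1]$, it multiplies $1-t$ by at most $5/8$. After $n=O(\log(A/\epsilon'))$ iterations,
$$
|u(1+t_n)/2-\mathrm{ReLU}(u)|\le\epsilon',
$$
the case $|u|\le\epsilon'$ being immediate.

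Within a layer, rounding errors are amplified by at most $AC^n$. With precision $b_0$, each neuron is therefore computed within $2\epsilon'$ of its value on the computed previous layer. The output error is at most $2DA\epsilon'\le\epsilon/8$. The program has $O(k)$ registers and $O(Db_0)$ steps.

**All targets at once.** Round the parameters of $g$ to multiples of $e^{-b_0}$. The resulting network $\bar g$ is within $\epsilon/8$ of $g$ on the ball of radius two. Since $\mathrm{Lip}\cdot m^{-1/4}\le\epsilon/8$, its program computes $\bar g$ to accuracy $\epsilon/2$ with tolerance $m^{-1/4}$.

There are at most $e^{CDk^2b_0}$ rounded networks. Apply Theorem 1 with $b=CDk^2b_0+\log(L/p)$, and take a union bound. The final error is at most $\epsilon/2+e^{-b}+\epsilon/8\le\epsilon$.

**Dropping the Lipschitz term.** On the hypercube, first apply $u\mapsto d^{-1/2}\mathrm{clip}(2\sqrt d\,u)$ to each coordinate. This is a ReLU layer, and it gives tolerance $1/(2\sqrt d)\ge m^{-1/4}$. For fixed $d$, use the bound $\mathrm{Lip}\le A$ and the last assertion of Theorem 1. ∎

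### D.2 Proof of Theorem 3

*Proof.* (i) Condition on the weights. By Hoeffding's inequality and a union bound, with probability at least $1-p$ every pattern has training and test errors within $\sqrt{(L+\log(2/p))/N}$ of each other. By Theorem 2, each $g\in\mathcal G$ has a pattern that is correct whenever $yg(x)>\epsilon$. Comparing $\hat\alpha$ with this pattern proves the claim.

(ii) Choose a smooth partition of unity on the sphere, subordinate to the caps $\{\pm x_i>1/(2\sqrt d)\}$. In the chart that omits $x_i$, each piece of $g$ extends by zero to a function $g_{i,\pm}$ of bounded Hölder norm on $[-1,1]^{d-1}$. Let $\chi$ be smooth, equal to zero on $[-1,0]$ and to one on $[1/(2\sqrt d),1]$. Then on the sphere
$$
g(x)=\sum_{i,\pm}\chi(\pm x_i)\,g_{i,\pm}(x_{-i}).
$$

Let $n=\lceil N^{1/(2\beta+d-1)}\rceil$. By Jackson's theorem, each factor is uniformly within $O(n^{-\beta})$ of a polynomial of degree at most $n$ in each variable. These polynomials are bounded on their cubes, so their Chebyshev coefficients are bounded.

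Evaluate the Chebyshev expansions by nested loops, using $T_{j+1}(u)=2uT_j(u)-T_{j-1}(u)$. This takes $O(d)$ registers and $S=O(n^{d-1})$ steps. For $|u|\le1$, the recurrence amplifies an injected error by at most $n+1$. Errors in stored values can be treated as injected errors, so the total is $\mathrm{poly}(n)\,e^{-b}$.

Thus the program has accuracy $O(n^{-\beta})$, with precision $b=C\log N$ and tolerance $e^{-b}$. For large $N$, the stated $m$ and $L$ satisfy the last assertion of Theorem 1. Rounding $\lambda$ to the grid adds an error $O(1/N)$, and clipping does not increase the error.

For a finite class $\mathcal F$ of $[-1,1]$-valued functions, Bernstein's inequality and a union bound give the standard least squares estimate
$$
\mathbb E_x(\hat f-g)^2\le C\min_{f\in\mathcal F}\mathbb E_x(f-g)^2+\frac{C\log(N|\mathcal F|)}N
$$
with probability at least $1-1/N$. Here $\log|\mathcal F|\le L+3\log N$, which proves the claim.

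(iii) Let $r$ be the least power of two that is at least $4\log(4N)/(1-C_{\max})$, and put
$$
h(z)=\sum_{i=1}^Ny_i\Big(\frac{1+\langle z,x_i\rangle}2\Big)^r .
$$
Suppose that $\|z-x_j\|\le1/(2r)$. Then the $j$-th power is within $0.3$ of one, and every other power is at most $e^{-r(1-C_{\max})/4}\le1/(4N)$. Hence $|h(z)-y_j|\le0.55$.

Repeated squaring computes $h$ with $d+2$ registers and $O(N\log r)$ steps, and amplifies rounding errors by $\mathrm{poly}(N,r)$. Apply Theorem 1 on $X=\{x_1,\dots,x_N\}$ with $g(x_j)=y_j$, $\epsilon=0.6$, $b=C\log(Ndr)$ and $m=\lceil\max\{(Ckb)^{16},(2r)^4\}\rceil$. ∎

### D.3 Proof of Theorem 4

*Proof.* A Boolean circuit of polynomial size is a ReLU network of polynomial size on $X$. By Theorem 2 with $\epsilon=1/4$, it equals $\mathrm{sign}f(\cdot\,;\alpha)$ on $X$ for an efficiently computable $\alpha$.

(i) Run the given learner. Its hypothesis can be evaluated in polynomial time, so it can be written as a circuit of polynomial size. Compile this circuit.

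(ii) If one-way functions exist, there is a family of Boolean functions with polynomial-size circuits that no polynomial-time algorithm with query access distinguishes from a random function (Håstad et al., 1999; Goldreich et al., 1986). Choose $m$ and $L$ by Theorem 2 for this circuit size, with $p=0.01$.

Suppose that a search algorithm as in the statement exists. Query the unknown function at $N=CL$ distinct points, draw the weights, and run the algorithm. Accept if the returned pattern has training error at most $0.49$.

For a function in the family, a perfect pattern exists with probability at least $0.99$. We then accept with probability at least $0.66$. For a random function, Hoeffding's inequality bounds the acceptance probability by $2^Le^{-2N/10^4}\le0.01$. This distinguishes the two cases, a contradiction.

The reduction needs only finite precision. The perfect pattern has outputs of magnitude at least $e^{-Cb}\ge e^{-CL}$. Swish is Lipschitz and $\|W_l\|\le3$, so rounding errors grow by at most $e^{CL}$ in a forward pass. It therefore suffices to keep $O(L)$ bits in the weights and activations. ∎
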